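# A short proof of universal approximation for the incremental extreme learning machine with complex hidden nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Li, Chen and Siew [Neurocomputing 71 (2008) 576–583] stated that the incremental extreme learning machine (I-ELM) with random complex product nodes converges to any continuous target with probability one. We give a short, self-contained proof. Convergence follows from one trace identity, without any estimate of the progress made by a new node. Density of the nodes is proved directly, for both classes of activation functions and any number of factors per node. No approximation theorem for networks and no convergence theorem for products of projections is used.

*Keywords:* Feedforward networks; Complex activation function; I-ELM; Kaczmarz algorithm; Universal approximation

## 1. Introduction

Networks with random hidden nodes are attractive because only their output weights have to be learned. I-ELM learns even these one at a time and never revises them. Its universal approximation theorem [7, Theorem 3.1] therefore contains two assertions: the nodes span a dense subspace, and the frozen weights actually reach the target. Earlier work bears on them as follows.

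(1) Huang et al. [7] obtain density from Kim and Adali [8], and refer for convergence to the four-page real-domain argument in [6, pp. 881–884]. Voigtlaender [12, Section 1.2] points out errors in [8], and notes that the essential density statement [7, Lemma 2.6] is left unproved.

(2) Voigtlaender [12, Theorem 1.3] characterizes the universal complex activation functions for nodes with one factor. His proof approximates convolutions and derivatives uniformly by networks and uses Weyl's lemma. The bounded case then follows from Liouville's theorem for polyharmonic functions. We borrow his idea of mollifying and taking Wirtinger derivatives in the weights, which goes back in the real case to Leshno et al. [10]. We apply it to an annihilating measure, in the manner of Cybenko [2] and Hornik [5]. This removes the approximation steps and the need for polyharmonic theory.

(3) Darges [3] proves approximation by random nodes whose sampling law has dense support. There the output weights are chosen freely, so the second assertion does not arise.

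(4) The I-ELM recursion is the Kaczmarz algorithm in Hilbert space, studied by Kwapień and Mycielski [9]. As we recall it, their paper proves almost sure convergence for independent, identically distributed (i.i.d.) directions. We could not consult its text to compare proofs, and we claim no priority for that fact. Berthier et al. [1] and Ghosh et al. [4] obtain rates for such recursions under additional regularity assumptions.

In this paper both assertions are proved from first principles. For convergence we use the limiting squared error, regarded as a quadratic form in the target. Such limits are standard in the theory of contractions [11], and the one-step expansion of a quadratic form is also used in [1,4]. The point here is that deleting the first node does not change the law of this form. Taking a trace then forces the form to vanish on every node.

## 2. Preliminaries

### 2.1. Review of I-ELM in the complex domain

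Let $Z\subset\mathbb C^d$ be nonempty and compact, and let $\lambda$ be a finite Borel measure on $Z$. In [7], $\lambda$ is Lebesgue measure. We work in the separable Hilbert space $H=L^2(Z,\lambda)$, with $\langle x,y\rangle=\int x\bar y\,d\lambda$.

Given a target $f$ and nodes $g_1,g_2,\ldots$ in $H$, I-ELM starts from $f_0=0$ and sets

$$
f_n=f_{n-1}+\beta_ng_n,\qquad \beta_n=\frac{\langle f-f_{n-1},g_n\rangle}{\|g_n\|^2}.\tag{1}
$$

Put $u_n=g_n/\|g_n\|$. If $g_n=0$, take $\beta_n=0$ and $u_n=0$. The map $Q_nx=x-\langle x,u_n\rangle u_n$ is an orthogonal projection, and (1) says that

$$
f-f_n=Q_n\cdots Q_1f.\tag{2}
$$

### 2.2. Symbols and definitions

On $\mathbb C$, "a.e." refers to planar Lebesgue measure. We write $\partial,\bar\partial$ for the Wirtinger derivatives, so that $\Delta=4\partial\bar\partial$, and $\mathbf a\cdot\mathbf z=\sum_j a_jz_j$.

**Definition 2.1.** A Borel function $\sigma:\mathbb C\to\mathbb C$ is *admissible* if one of the following holds.

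- **(A)** It is continuous and discriminatory: the only complex Borel measure $\nu$ on $Z$ with $\int\sigma(\mathbf a\cdot\mathbf z+b)\,d\nu(\mathbf z)=0$ for all $\mathbf a,b$ is $\nu=0$.
- **(B)** It is bounded, continuous at a.e. point, and not a.e. constant.

These are the two classes of [7]. A function that is discriminatory on the unit cube of $\mathbb C^d=\mathbb R^{2d}$ is discriminatory on every $Z$, by translation and dilation. Class (B) is the bounded nonlinear piecewise continuous class, with any null set of discontinuities allowed.

For $s\ge1$ and $\theta=(\mathbf a_1,\ldots,\mathbf a_s,b)$ in $\Theta_s=(\mathbb C^d)^s\times\mathbb C$, define the node

$$
g_\theta(\mathbf z)=\prod_{l=1}^s\sigma(\mathbf a_l\cdot\mathbf z+b).
$$

**Definition 2.2.** The sequence $g_n=g_{\theta_n}$ is *randomly generated* if the $\theta_n$ are i.i.d. in the disjoint union of the $\Theta_s$, and the support of their law contains at least one whole $\Theta_s$.

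Thus the number $s_n$ of factors may be any constant, or may be random and unbounded. The sampling law need not have a density. In [7] neither the support nor the choice of $s_n$ is specified. Section 4 shows that neither can be left arbitrary.

### 2.3. Necessary lemmas

The first lemma gives convergence and the other two give density. A random sequence is *stationary* if deleting its first term does not change its law.

**Lemma 2.1.** *Let $g_1,g_2,\ldots$ be a stationary random sequence in $H$. With probability one, $Q_n\cdots Q_1f\to0$ for every $f$ in the closed span of the $g_n$.*

**Proof.** For $k\ge0$ and $x\in H$, the norm $\|Q_n\cdots Q_{k+1}x\|$ is nonincreasing in $n$. By polarization there is an operator $0\le X_k\le I$ with

$$
\langle X_kx,x\rangle=\lim_{n\to\infty}\|Q_n\cdots Q_{k+1}x\|^2 .
$$

Fix $k\ge1$, and write $u=u_k$ and $v=X_ku_k$. Since $X_{k-1}=Q_kX_kQ_k$,

$$
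\langle X_kx,x\rangle-\langle X_{k-1}x,x\rangle
=2\operatorname{Re}\big(\langle v,x\rangle\langle x,u\rangle\big)-|\langle x,u\rangle|^2\langle v,u\rangle.\tag{3}
$$

Let $x$ run through a fixed orthonormal basis of $H$. Each left side has mean zero, by stationarity. By Parseval's identity the right sides sum to $2\langle v,u\rangle-\langle v,u\rangle=\langle v,u\rangle$. Their absolute values sum to at most $3$, by Cauchy–Schwarz, so we may exchange sum and expectation. This gives

$$
\mathbb E\langle X_ku_k,u_k\rangle=0.
$$

As $X_k\ge0$, it follows that $v=0$ almost surely, and then (3) gives $X_{k-1}=X_k$. Hence, with probability one, $X_0u_k=X_ku_k=0$ for all $k$. The bounded operator $X_0$ then vanishes on the closed span of the $g_k$, which is the assertion. □

**Lemma 2.2.** *Let $\tau:\mathbb C\to\mathbb C$ be a locally bounded Borel function that is either bounded or zero a.e. on some open disc. Suppose that a complex measure $\nu\ne0$ on $Z$ satisfies, for each $\mathbf a\in\mathbb C^d$,*

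$$
\int\tau(\mathbf a\cdot\mathbf z+b)\,d\nu(\mathbf z)=0\quad\text{for a.e. }b.
$$

*Then $\tau$ is a.e. constant.*

**Proof.** Let $w=\tau*\varphi_\varepsilon$, where $\varphi_\varepsilon$ is a smooth mollifier supported in the disc of radius $\varepsilon$ about $0$. By Fubini's theorem, $\int w(\mathbf a\cdot\mathbf z+b)\,d\nu=0$ for all $\mathbf a,b$. For multi-indices $\alpha,\gamma$, apply $\partial_{\mathbf a}^\alpha\bar\partial_{\mathbf a}^\gamma$ at $\mathbf a=0$ to get

$$
(\partial^{|\alpha|}\bar\partial^{|\gamma|}w)(b)\int\mathbf z^\alpha\bar{\mathbf z}^\gamma\,d\nu=0 .
$$

By the Stone–Weierstrass theorem, one of these integrals is nonzero. So $\partial^p\bar\partial^qw\equiv0$ for some $p,q\ge0$.

Let $v$ be $w$ or any of its derivatives. For small $\varepsilon$, $v$ is bounded or vanishes on a disc. If $\partial v$ or $\bar\partial v$ is constant, then $v$ is harmonic, and hence constant by Liouville's theorem or the identity theorem for harmonic functions. Removing the $p+q$ derivatives one at a time, we find that $w$ is constant. Finally, $w\to\tau$ in $L^1_{\rm loc}$ as $\varepsilon\to0$. □

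**Lemma 2.3.** *If $\sigma$ is admissible and $D$ is dense in $\Theta_s$, then the nodes $g_\theta$, $\theta\in D$, span a dense subspace of $H$.*

**Proof.** Suppose that $h\ne0$ is orthogonal to these nodes, and put $d\nu=\bar h\,d\lambda$, so that $\nu\neq0$. Take any $\mathbf a\in\mathbb C^d$, and let $F(b)=\int\sigma(\mathbf a\cdot\mathbf z+b)\,d\nu$. Call $b$ *good* if $\sigma$ is continuous at $b$ and at $\mathbf a\cdot\mathbf z+b$ for $\lambda$-almost every $\mathbf z$. By Fubini's theorem, a.e. $b$ is good.

For good $b$, dominated convergence shows that $F$ is continuous at $b$. It also shows that $\theta\mapsto\langle g_\theta,h\rangle$ is continuous, and therefore zero, at $(\mathbf a,\ldots,\mathbf a,b)$ and at $(\mathbf a,0,\ldots,0,b)$. Thus

$$
\int\sigma(\mathbf a\cdot\mathbf z+b)^s\,d\nu=0,\qquad \sigma(b)^{s-1}F(b)=0.\tag{4}
$$

If $\sigma$ vanished a.e. on a disc, the first identity and Lemma 2.2 with $\tau=\sigma^s$ would give $\sigma=0$ a.e., which both (A) and (B) exclude. So every disc contains a good $b$ with $\sigma(b)\ne0$. By the second identity, $F$ vanishes on a dense set, and by continuity it vanishes at every good $b$.

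This holds for each $\mathbf a$. In case (A) every $b$ is good, so $\nu=0$. In case (B), Lemma 2.2 with $\tau=\sigma$ makes $\sigma$ a.e. constant. Both conclusions are contradictions. □

## 3. Convergence of incremental fully complex ELM

### 3.1. Function approximation

We can now prove the main theorem of [7].

**Theorem 3.1.** *Let $\sigma$ be admissible, let $g_n=\prod_{l=1}^{s_n}\sigma(\mathbf a_{nl}\cdot\mathbf z+b_n)$ be randomly generated, and define $f_n$ by (1). With probability one, $\|f-f_n\|\to0$ for every $f\in H$, and in particular for every continuous $f:\mathbb C^d\to\mathbb C$.*

**Proof.** Choose $\Theta_s$ inside the support of the sampling law. Each ball in a countable base of $\Theta_s$ has positive probability, so almost surely each contains some $\theta_n$. By Lemma 2.3, the closed span of the $g_n$ is then $H$. An i.i.d. sequence is stationary, so Lemma 2.1 and (2) finish the proof. □

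The least-squares statement [7, Theorem 3.2] follows at once.

**Theorem 3.2.** *The same conclusion holds if, for each $n$, all the output weights are chosen to minimize $\|f-\sum_{i\le n}\beta_ig_i\|$.*

**Proof.** The minimum is at most the error obtained from (1). □

**Remark 1.** The proof of Theorem 3.1 uses only that $(\theta_n)$ is stationary and almost surely dense in some $\Theta_s$. Dependent nodes are therefore allowed.

**Remark 2.** The $s_n$ may also follow a prescribed periodic pattern, with the $\theta_n$ drawn independently from laws $\mu_{s_n}$ of full support in $\Theta_{s_n}$. Starting the pattern at a uniformly random phase makes the sequence stationary. The original phase has positive probability, so the almost sure conclusion holds for it too.

### 3.2. Algorithmic consequence

Let $\lambda$ be counting measure on distinct training inputs $\mathbf z_1,\ldots,\mathbf z_N\in Z$. Then (1) is exactly the sample formula [7, Eq. (10)]. Theorem 3.1 therefore also covers the implemented algorithm. If the number of nodes is not capped, it almost surely reaches any positive training tolerance after finitely many steps.

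## 4. Examples on the sampling hypotheses

These examples explain Definition 2.2 and are not part of the proof. In both, $Z=\{z\in\mathbb C:|z-2|\le1\}$ carries Lebesgue measure, and $\sigma$ is the indicator of the half-plane $\operatorname{Re}w>0$. This $\sigma$ satisfies (B).

**Example 1.** A continuous sampling law is not enough without a support condition. Let $s_n=1$, and draw $(a,b)$ uniformly from $\{|a|<1,\ |b-5|<1\}$. Every node equals $1$ on $Z$. The target $f(z)=z-2$ is orthogonal to $1$, so $f_n=0$ for all $n$.

**Example 2.** The $s_n$ cannot be an arbitrary prescribed sequence. Let all parameters be independent standard complex Gaussians. A factor vanishes on $Z$ whenever $2\operatorname{Re}a+|a|+\operatorname{Re}b<0$. Given $b$, this event has some probability $p(b)>0$. A node with $s$ factors is therefore nonzero with probability at most $\mathbb E[(1-p(b))^s]$, which tends to $0$ as $s\to\infty$. Choose $s_n$ so that this bound is at most $2^{-n-1}$. With probability at least $1/2$ every node vanishes, and no choice of output weights approximates a nonzero target.

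We make no claim about prescribed nonperiodic sequences $s_n$.

## 5. Conclusions

The universal approximation theorem for complex I-ELM follows from two elementary facts. By the trace of identity (3), stationary random nodes recover everything in their closed span. By the two specializations in (4), a dense set of parameters makes that span all of $L^2$. The same proof gives one event of probability one for all square-integrable targets, and applies to any finite input measure on $Z$.
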